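\documentclass{siamltex}

\title{The optimal order of iterative refinement with simultaneous black-box least-squares solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithmicx}
\usepackage{algpseudocode}
\usepackage[T1]{fontenc}
\usepackage[section]{algorithm}

\newcommand{\LS}{\mathsf{LS}}
\newcommand{\MN}{\mathsf{MN}}
\newcommand{\bL}{\mathtt{L}}
\newcommand{\bM}{\mathtt{M}}
\newcommand{\bP}{\mathtt{P}}
\newcommand{\bN}{\mathtt{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newtheorem{observation}[theorem]{Observation}
\renewcommand{\algorithmicrequire}{\textbf{Input: }}
\renewcommand{\algorithmicensure}{\textbf{Output: }}

\begin{document}

\maketitle

\begin{abstract}
Carson and Dau\v{z}ickait\.{e} proposed refining the solution and the residual of a least-squares problem by solving several least-squares and minimum-norm problems at the same time. We determine the best worst-case order of accuracy of such schemes when the solvers are black boxes with backward error $\eps$ and $\mu=\eps\kappa(A)$ is small. Their scheme can stall with an error of first order in $\mu$. We give a scheme with at most two simultaneous solves whose error after $k$ rounds has order $\mu^{\lfloor (2k+1)/3\rfloor}$, down to a level set by the precision of the residuals and iterates. Our main result is that this exponent is optimal for every $k$. The lower bound holds in sufficiently large dimension. It allows randomization, any fixed number of simultaneous solves, and up to a small multiple of $\kappa(A)$ exact products with $A$ and $A^T$ between rounds. An error of order $\mu^j$, $j\geq 2$, costs exactly $\lfloor 3j/2\rfloor$ rounds and $2j-1$ solves, so running solves simultaneously saves a factor that tends to $4/3$.
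\end{abstract}

\begin{keywords}
mixed precision, iterative refinement, least-squares, lower bounds
\end{keywords}

\begin{AMS}
65F20, 65G50, 65Y20
\end{AMS}

\section{Introduction}
Iterative refinement turns a solver of limited accuracy into an accurate one by calling it repeatedly on accurately computed residuals. For a square system $Ax=b$ the accounting is simple. If the solver has backward error $\eps$ and $\mu=\eps\kappa(A)$ is small, then each call multiplies the error by $\mathcal{O}(\mu)$, whatever happens inside the solver.

This is no longer true for the least-squares problem
\begin{equation}\label{eq:LS}
\min_x \|b-Ax\|,
\end{equation}
where $A\in\R^{m\times n}$ has full column rank. Repeated calls to a least-squares solver with right-hand sides $b-Ax_i$ \cite{golub} can leave an error of first order in $\mu$ \cite{golubwilkinson}. Bj\"orck \cite{bjorck} removes it by refining $x$ together with $r=b-Ax$, using the system $K(A)[r;x]=[b;0]$, where
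\begin{equation}\label{eq:K}
K(A)=\begin{bmatrix} I & A\\ A^T & 0\end{bmatrix},\qquad
K(A)^{-1}=\begin{bmatrix} I-AA^\dagger & (A^\dagger)^T\\ A^\dagger & -(A^TA)^{-1}\end{bmatrix}.
\end{equation}
With the QR factors of $A$ at hand, each step again gains a factor $\mathcal{O}(\mu)$; see also \cite{demmel}. More recent approaches apply a Krylov method to $K(A)$ \cite{chp} or work with semi-normal or preconditioned normal equations \cite{cd,emn}. All of these need more than a routine that returns least-squares solutions.

Carson and Dau\v{z}ickait\.{e} \cite[Section 6]{cd} consider a user who has only such a routine. It can be applied to $A$, giving $\LS(c)\approx A^\dagger c$, or to $A^T$, giving the minimum-norm solution $\MN(g)\approx (A^\dagger)^Tg$. Their \emph{combined approach} repeats the following steps:
\begin{enumerate}
\item Form $f=b-r-Ax$ and $g=-A^Tr$ in high precision.
\item Compute $\LS(f)$, $\LS(r)$ and $\MN(g)$ simultaneously.
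\item Add $\LS(f)+\LS(r)$ to $x$, and add $\MN(g)+f-A\,\LS(f)$ to $r$.
\end{enumerate}
They test the method and suggest it for use with parallel iterative solvers. They give no convergence analysis, and we know of no later one.

We ask how well any method of this kind can do. Call a batch of simultaneous solves a \emph{round}. We first observe that the combined approach can stall at first order in $\mu$. We then give a \emph{staggered approach} which, for $\mu\leq 1/16$ and apart from the rounding errors made in high precision, has errors of order
\begin{equation}\label{eq:orders}
\mu^{\lfloor (2k+1)/3\rfloor}\ \text{ in } x \qquad\text{and}\qquad \mu^{\lfloor (2k+2)/3\rfloor}\ \text{ in } r
\end{equation}
after $k$ rounds. It thus gains two orders every three rounds.

Our main result, Theorem~\ref{th:lower}, is that neither exponent in \eqref{eq:orders} can be improved for any $k$. The theorem covers all methods, deterministic or randomized, that see $A$ only through the two solvers and a limited number of exact matrix-vector products. It is a worst-case statement over problems and backward stable solvers, and the dimension has to be large compared with the number of calls. We also find the least total number of solves for each order, and the staggered approach attains it too.

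The ratio $2/3$ can be guessed from \eqref{eq:K}. Three blocks of $K(A)^{-1}$ can be applied with one solve, but $(A^TA)^{-1}$ takes two solves in succession. When the inverse is expanded in powers of a perturbation of $A$, any two occurrences of this block in a term are separated by the projector $I-AA^\dagger$. The slowest terms alternate between the two, at a cost of three rounds per two powers of $\mu$. For the proof we construct problems in which no term of this kind can be evaluated by a shortcut.

The closest lower bounds that we know count matrix-vector products and do not provide an approximate solver. They include the classical bounds of Nemirovski and Yudin \cite{ny}, the bounds for randomized linear solvers of Derezi\'nski, Epperly, and Meyer \cite{dem} and Shamir \cite{shamir}, and the results on least-squares problems without the transpose of Halikias, Hochstenbach, and Townsend \cite{hht}. We borrow two devices from the literature on lower bounds. Chains whose links have to be crossed by different operations are used by Arjevani and Shamir \cite{as} to bound communication rounds. Random rotations of matrices with repeated eigenvalues are used in \cite{chewi,dem,shamir} to handle randomized methods.

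Section~\ref{sec:combined} treats the combined approach and Section~\ref{sec:staggered} the staggered approach. The lower bound is proved in Section~\ref{sec:lower}, and Section~\ref{sec:summary} compares the approaches.

\subsection{Notation}
Unmarked norms are 2-norms, and $e_i$ is the $i$th coordinate vector. We write $x^*$ for the solution of \eqref{eq:LS} and $r^*$ for its residual, both assumed nonzero, and set
\begin{equation*}
\sigma=\frac{1}{\|A^\dagger\|},\qquad \kappa=\frac{\|A\|}{\sigma},\qquad
\rho=\frac{\|r^*\|}{\|A\|\,\|x^*\|},\qquad \mu=\eps\kappa,\qquad \Pi=AA^\dagger .
\end{equation*}
The working precision has unit roundoff $u$ and the high precision has unit roundoff $u_r$. For the latter we assume the standard model of floating point arithmetic \cite{higham} and put $\gamma=n^{1/2}(m+2)u_r/(1-(m+2)u_r)$, where $(m+2)u_r<1$.

The solvers are called \emph{$\eps$-stable} if every call returns
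\begin{equation}\label{eq:stable}
\LS(c)=(A+E)^\dagger(c+\Delta c)\qquad\text{or}\qquad \MN(g)=\bigl((A+E)^\dagger\bigr)^T(g+\Delta g),
\end{equation}
where $\|E\|\leq\eps\|A\|$, $\|\Delta c\|\leq\eps\|c\|$, and $\|\Delta g\|\leq\eps\|g\|$. The perturbations may change from call to call, and they include the rounding of the right-hand side to precision $u$. For numerically full rank $A$, solvers based on Householder QR are $\eps$-stable with $\eps=c(m,n)u$, where $c(m,n)$ depends only on the dimensions \cite[Theorems 20.3 and 21.4]{higham}. For an iterative solver, \eqref{eq:stable} is an assumption.

\section{Combined approach}\label{sec:combined}
It is anticipated in \cite[Section 6]{cd} that the solve with right-hand side $r$ makes the combined approach sensitive to the size of the residual. In the worst case the approach inherits the whole error term found by Golub and Wilkinson \cite{golubwilkinson}. To see this we use the classical perturbation that attains the $\kappa^2$ term in least-squares perturbation theory; cf.\ \cite{sluis}.

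\begin{proposition}\label{prop:stall}
For every problem \eqref{eq:LS} and every $\eps>0$ there are $\eps$-stable solvers with the following property. If all other operations are exact, then from any starting point the iterates $x_i$ of the combined approach converge to a vector $x_\infty$ with
\begin{equation*}
\|x_\infty-x^*\|/\|x^*\|=\eps\kappa^2\rho .
\end{equation*}
\end{proposition}

\begin{proof}
Let $v$ be a unit vector with $A^TAv=\sigma^2v$, and let the solvers be exact for $B=A+\mu\sigma\, r^*v^T/\|r^*\|$. Then $\|B-A\|=\eps\|A\|$. Since $\LS$ is linear and $f+r=b-Ax$, we have $x_{i+1}=x_i+B^\dagger(b-Ax_i)$. Put $x_\infty=x^*+\mu\sigma^{-1}\|r^*\|v$. From $A^Tr^*=0$ we get
\begin{equation*}
B^TB=A^TA+\mu^2\sigma^2vv^T,\qquad B^T(b-Ax_i)=A^TA(x_\infty-x_i).
\end{equation*}
Hence $x_\infty-x_{i+1}=\frac{\mu^2}{1+\mu^2}vv^T(x_\infty-x_i)$, and $x_i\to x_\infty$. Finally, $\mu\sigma^{-1}\|r^*\|=\eps\kappa^2\rho\|x^*\|$.
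\end{proof}

A particular solver may behave better, as LSQR does on some of the test problems in \cite[Section 7]{cd}. Backward stability alone, however, gives no improvement in order over a single solve, however small $u_r$ is.

\section{Staggered approach}\label{sec:staggered}
In Algorithm~\ref{alg:staggered} we drop the solve $\LS(r)$, and we reset $r$ to $b-Ax$ in every third round. Between resets, $r$ is driven towards the null space of $A^T$ while $x$ is corrected for the system $Ax=b-r$. The same division of work appears in the extended Kaczmarz method \cite{zf}. The iterates are held in the high precision, a device also used in \cite{demmel}.

\begin{algorithm}
\caption{Two-precision refinement based on the staggered approach}\label{alg:staggered}
\algorithmicrequire $A\in\R^{m\times n}$, $b\in\R^m$, solvers $\LS$ and $\MN$, precisions $u_r$ and $u$\\
\algorithmicensure approximate solution $x_k$ and residual $r_k$
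\begin{algorithmic}[1]
\State $x_0=0$, $r_0=0$
\For{$k=1,2,\dots$}
\State Form $f_k=b-r_{k-1}-Ax_{k-1}$ and $g_k=-A^Tr_{k-1}$ as needed \Comment{$u_r$}
\If{$k\equiv 1 \pmod 3$} \Comment{solves in $u$, the rest in $u_r$}
\State $x_k=x_{k-1}+\LS(f_k)$, \quad $r_k=b-Ax_k$
\ElsIf{$k\equiv 2 \pmod 3$}
\State $x_k=x_{k-1}$, \quad $r_k=r_{k-1}+\MN(g_k)$
\Else
\State $x_k=x_{k-1}+\LS(f_k)$, \quad $r_k=r_{k-1}+\MN(g_k)$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Errors of the solvers}
We need the following form of Wedin's perturbation bounds \cite{wedin}. The proof is included to fix the constant.

\begin{lemma}\label{lem:solvers}
If the solvers are $\eps$-stable and $\mu\leq 1/4$, then
\begin{align*}
\|A(\LS(c)-A^\dagger c)\|&\leq 4\mu\bigl(\sigma\|A^\dagger c\|+\|(I-\Pi)c\|\bigr),\\
\|\MN(g)-(A^\dagger)^Tg\|&\leq 4\mu\|(A^\dagger)^Tg\|.
\end{align*}
\end{lemma}

\begin{proof}
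Let $B=A+E$. Since $\|E\|\leq\mu\sigma$, we have $\|Av\|\leq\frac43\|Bv\|$ for all $v$, and so $\|B^\dagger\|\leq 4/(3\sigma)$. With $y=A^\dagger c$ and $s=(I-\Pi)c$ we have $B^Ts=E^Ts$, and therefore
\begin{equation*}
B(\LS(c)-y)=(B^\dagger)^TE^Ts+BB^\dagger(\Delta c-Ey).
\end{equation*}
As $\|\Delta c\|\leq\mu(\sigma\|y\|+\|s\|)$, the right-hand side has norm at most $\frac73\mu(\sigma\|y\|+\|s\|)$. The first bound follows from $\frac43\cdot\frac73<4$.

For the second, let $w=(A^\dagger)^Tg$. Then $g=B^Tw-E^Tw$ and $w=(B-E)A^\dagger w$, so
\begin{equation*}
\MN(g)-w=(I-BB^\dagger)EA^\dagger w+(B^\dagger)^T(\Delta g-E^Tw).
\end{equation*}
As $\|\Delta g\|\leq\mu\sigma\|w\|$, this has norm at most $(1+\frac83)\mu\|w\|$.
\end{proof}

\subsection{The forward error}
We state the error bound and discuss it before turning to its proof.

\begin{theorem}\label{th:upper}
Suppose that the solvers are $\eps$-stable, $\mu\leq 1/16$, and $160\gamma\kappa\leq1$. Then for all $k\geq1$ the computed iterates of Algorithm~\ref{alg:staggered} satisfy
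\begin{align*}
\frac{\|x_k-x^*\|}{\|x^*\|}&\leq(1+\kappa\rho)\Bigl((10\mu)^{\lfloor(2k+1)/3\rfloor}+160\gamma\kappa\Bigr),\\
\frac{\|r_k-r^*\|}{\|r^*\|}&\leq\Bigl(1+\frac{1}{\kappa\rho}\Bigr)\Bigl((10\mu)^{\lfloor(2k+2)/3\rfloor}+160\gamma\kappa\Bigr).
\end{align*}
\end{theorem}

\begin{observation}
Let $\eps=c(m,n)u$ and $u_r\leq u^2$, and ignore factors that depend on the dimensions. The theorem then applies when $\kappa$ is sufficiently below $u^{-1}$. The limiting relative error in $x$ is $\mathcal{O}(u)$ if $\kappa^2\rho\leq u^{-1}$, and that in $r$ is $\mathcal{O}(u)$ if $\rho\geq u$. The condition for $x$ is the one given in \cite[Section 4.3]{cd} for Bj\"orck's method with the QR factors.
\end{observation}

\begin{proof}
Put $\eta=4\mu\leq1/4$, $\beta=\sigma\|x^*\|+\|r^*\|$, and $\zeta=7\gamma\kappa\beta$. Let $d_k=x^*-x_k$ and $h_k=r^*-r_k$. Since $22\zeta\leq160\gamma\kappa\beta$, it suffices to prove
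\begin{equation}\label{eq:goal}
\sigma\|d_k\|\leq(10\mu)^{\lfloor(2k+1)/3\rfloor}\beta+22\zeta,\qquad
\|h_k\|\leq(10\mu)^{\lfloor(2k+2)/3\rfloor}\beta+22\zeta .
\end{equation}
Let $\Delta f_k$, $\Delta g_k$, $\Delta x_k$, and $\Delta r_k$ be the rounding errors made in precision $u_r$ when the four vectors are formed. We assume for now that
\begin{equation}\label{eq:rounding}
\|\Delta f_k\|,\quad \|\Delta g_k\|/\sigma,\quad \|A\|\,\|\Delta x_k\|,\quad \|\Delta r_k\|\quad\text{are at most }\zeta,
\end{equation}
and verify this at the end. We follow the three quantities
\begin{equation*}
\xi_k=\sigma\|d_k\|,\qquad \pi_k=\|\Pi h_k\|,\qquad \nu_k=\|(I-\Pi)h_k\|.
\end{equation*}

Suppose that round $k$ calls $\LS$. The computed right-hand side is $f_k=Ad_{k-1}+h_{k-1}+\Delta f_k$, and so
\begin{equation*}
Ad_k=-\Pi(h_{k-1}+\Delta f_k)-A(\LS(f_k)-A^\dagger f_k)-A\Delta x_k .
\end{equation*}
We have $\sigma\|A^\dagger f_k\|\leq\xi_{k-1}+\pi_{k-1}+\zeta$ and $\|(I-\Pi)f_k\|\leq\nu_{k-1}+\zeta$. Lemma~\ref{lem:solvers} gives
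\begin{equation}\label{eq:LSstep}
\xi_k\leq\|Ad_k\|\leq\pi_{k-1}+\eta(\xi_{k-1}+\pi_{k-1}+\nu_{k-1})+3\zeta .
\end{equation}
Suppose that round $k$ calls $\MN$. Then $(A^\dagger)^Tg_k=\Pi h_{k-1}+(A^\dagger)^T\Delta g_k$, and Lemma~\ref{lem:solvers} gives $\|h_k-(I-\Pi)h_{k-1}\|\leq\eta\pi_{k-1}+3\zeta$. Thus
\begin{equation}\label{eq:MNstep}
\pi_k\leq\eta\pi_{k-1}+3\zeta,\qquad \nu_k\leq\|h_k\|\leq\nu_{k-1}+\eta\pi_{k-1}+3\zeta .
\end{equation}

Now let $k\equiv1\pmod 3$ and $a_k=\|Ad_k\|$. The reset gives $h_k=-Ad_k-\Delta r_k$, so
\begin{equation*}
\xi_k\leq a_k,\qquad \pi_k\leq\|h_k\|\leq a_k+\zeta,\qquad \nu_k\leq\zeta .
\end{equation*}
Using \eqref{eq:LSstep}, \eqref{eq:MNstep}, and $\eta\leq1/4$ in the next two rounds, we obtain
\begin{align*}
\xi_{k+1}&\leq a_k, & \pi_{k+1}&\leq\eta a_k+4\zeta, & \|h_{k+1}\|&\leq\eta a_k+5\zeta,\\
\xi_{k+2}&\leq\tfrac52\eta a_k+10\zeta, & \pi_{k+2}&\leq\eta^2a_k+4\zeta, & \|h_{k+2}\|&\leq\tfrac54\eta a_k+9\zeta .
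\end{align*}
One more use of \eqref{eq:LSstep} gives $a_{k+3}\leq5\eta^2a_k+13\zeta$. At the start $\pi_0=0$ and $\xi_0+\nu_0=\beta$, so $a_1\leq\eta\beta+3\zeta$. By induction,
\begin{equation*}
a_{3i+1}\leq(5\eta^2)^i\eta\beta+19\zeta\leq(10\mu)^{2i+1}\beta+19\zeta .
\end{equation*}
Substituting this in the bounds for rounds $k$, $k+1$, and $k+2$ proves \eqref{eq:goal}.

We verify \eqref{eq:rounding} by induction over the operations. The bound \eqref{eq:goal} for an iterate uses only the rounding errors made up to that point, and it also holds for the updated vector before it is rounded. As $10\mu\leq1$ and $22\zeta\leq\beta$, all these vectors satisfy $\|A\|\,\|x\|\leq3\kappa\beta$ and $\|r\|\leq3\beta$. Also $\|b\|\leq\kappa\beta$. The standard bounds for sums and matrix-vector products \cite[Chapter 3]{higham} now show that the error in forming $f_k$ or $b-Ax_k$ is at most $\gamma(\|b\|+\|r\|+\|A\|\,\|x\|)\leq\zeta$, and that the error in $g_k$ is at most $\gamma\|A\|\,\|r\|\leq\sigma\zeta$. The updates have relative error at most $u_r\leq\gamma$, which gives the remaining cases.
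\end{proof}

\section{Lower bound for all black-box approaches}\label{sec:lower}
Algorithm~\ref{alg:staggered} never runs more than two solves at once, and it keeps only its current iterates. We now show that more solves and more memory do not raise the order.

\begin{definition}\label{def:method}
A \emph{black-box method} is given $b$, $n$, $\eps$, $\kappa$, and $\rho$. It may use random numbers and perform any measurable computation exactly. It has access to $A$ through two operations, which it chooses adaptively. A \emph{product} returns $Az$ or $A^Tw$ exactly for one submitted vector. A \emph{round} takes a nonempty finite list of calls to $\LS$ and $\MN$, and returns their results once the whole list has been submitted. Each of these calls is a \emph{solve}. The method ends by returning vectors $x$ and $r$.
\end{definition}

\begin{theorem}\label{th:lower}
Let $p\geq0$, $k\geq1$, and $T\geq1$ be integers, and let $\eps,\kappa,\rho>0$ satisfy
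\begin{equation}\label{eq:range}
\frac1\kappa\leq\rho\leq\frac{1}{64(p+2)},\qquad \eps\kappa^2\rho\leq\frac18 .
\end{equation}
For each of the statements {\rm(a)} and {\rm(b)} there are dimensions $n\leq m=\mathcal{O}(k^2(p+2)^2T)$ with the following property. For every black-box method that makes at most $T$ solves and products in total, there are an $m\times n$ problem with the given $\kappa$ and $\rho$, and $\eps$-stable solvers, for which the statement holds with probability at least $9/10$.
\begin{enumerate}
\item[{\rm(a)}] If the method makes at most $k$ rounds, and never more than $p$ products without a round in between, then
\begin{equation*}
\frac{\|x-x^*\|}{\|x^*\|}\geq\frac{\kappa\rho}{50}\Bigl(\frac{\mu}{16}\Bigr)^{\lfloor(2k+1)/3\rfloor}
\quad\text{and}\quad
\frac{\|r-r^*\|}{\|r^*\|}\geq\frac{1}{10}\Bigl(\frac{\mu}{16}\Bigr)^{\lfloor(2k+2)/3\rfloor}.
\end{equation*}
\item[{\rm(b)}] If the method makes at most $2k$ solves and at most $p$ products in total, then
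\begin{equation*}
\frac{\|x-x^*\|}{\|x^*\|}\geq\frac{\kappa\rho}{50}\Bigl(\frac{\mu}{16}\Bigr)^{k}.
\end{equation*}
\end{enumerate}
The solvers are $\LS(c)=B^\dagger c$ and $\MN(g)=(B^\dagger)^Tg$ for one fixed matrix $B$ with $\|B-A\|\leq\eps\|A\|$.
\end{theorem}

\begin{observation}
In the range \eqref{eq:range}, part {\rm(a)} and Theorem~\ref{th:upper} with $u_r=0$ agree up to a factor that depends only on $k$. The choice $\rho=1/\kappa$ permits any $p\leq\kappa/64-2$. Some limit on $p$ is necessary, since in exact arithmetic LSQR reduces the error by a constant factor in $\mathcal{O}(\kappa)$ products without any solves. Some limit on $\eps\kappa^2\rho$ is necessary too, since $x=0$ has relative error $1$. The dimensions do not depend on $\eps$, $\kappa$, or $\rho$.
\end{observation}

We say that a black-box method has \emph{order $j$} if there are constants $T$ and $C$ as follows. On problems of any dimension and with any $\eps$-stable solvers such that $\mu\leq1/16$, the method makes at most $T$ solves and products, and with probability at least $1/2$ it achieves $\|x-x^*\|\leq C(1+\kappa\rho)\mu^j\|x^*\|$.

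\begin{corollary}\label{cor:order}
Let $j\geq2$. A black-box method of order $j$ needs $\lfloor3j/2\rfloor$ rounds and $2j-1$ solves in the worst case. Algorithm~\ref{alg:staggered} with $u_r=0$ attains both numbers at once.
\end{corollary}

\begin{proof}
Suppose that a method uses fewer rounds or fewer solves. Take $p=T$ and $\kappa=1/\rho=64(p+2)$ in Theorem~\ref{th:lower}, with $k=\lfloor3j/2\rfloor-1$ in (a) or $k=j-1$ in (b). The exponent for $x$ is $j-1$ in both cases, and letting $\eps\to0$ contradicts order $j$.

By Theorem~\ref{th:upper}, Algorithm~\ref{alg:staggered} reaches order $2i+1$ after $3i+1$ rounds, which contain $4i+1$ solves. It reaches order $2i$ after $3i$ rounds. These contain $4i-1$ solves if we omit the last call to $\MN$, which does not affect $x_{3i}$.
\end{proof}

The rest of this section proves Theorem~\ref{th:lower}. The solvers will be exact for a block diagonal matrix, and the true matrix will link consecutive blocks by entries of size $\eps\|A\|$. The solution decays by a factor of order $\mu$ at each link, and a method has to cross the blocks one after another to find it. We fix
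\begin{equation*}
\ell=p+2,\qquad \theta=\mu/5,\qquad \tau=4\kappa\rho .
\end{equation*}
By \eqref{eq:range} we have $\tau\geq4$, $\kappa\geq128$, and $\mu\leq1/(8\kappa\rho)\leq1/8$.

\subsection{Four blocks}
Let $D\in\R^{\ell\times\ell}$ be lower bidiagonal, with $1$ on the diagonal and $-1$ below it. Let $S_i$ be the identity matrix with its $i$th diagonal entry replaced by $\ell^{-1/2}$, and set
\begin{equation*}
G=\ell\,S_1DS_\ell,\qquad\text{so that}\qquad G^{-1}=\ell^{-1}S_\ell^{-1}D^{-1}S_1^{-1}.
\end{equation*}
Here $D^{-1}$ is the lower triangular matrix of ones. It follows that
\begin{equation}\label{eq:G}
\begin{gathered}
\|G\|\leq2\ell,\qquad \|G^{-1}\|_F\leq(2\ell-1)/\ell<2,\\
Ge_\ell=\ell^{1/2}e_\ell,\qquad e_\ell^TG^{-1}=(1,\ell^{-1/2},\dots,\ell^{-1/2}).
\end{gathered}
\end{equation}
We build one matrix for each block of the inverse in \eqref{eq:K}:
\begin{equation*}
\bL=G,\qquad \bM=G^T,\qquad \bP=\begin{bmatrix}G\\-e_\ell^T\end{bmatrix},\qquad
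\bN=\begin{bmatrix}G^T&0\\-\ell^{1/2}e_1e_\ell^T&G\end{bmatrix}.
\end{equation*}
The letters stand for least-squares, minimum-norm, projector, and normal equations. By \eqref{eq:G},
\begin{equation}\label{eq:Ninv}
\bN^{-1}=\begin{bmatrix}G^{-T}&0\\G^{-1}e_1e_\ell^T&G^{-1}\end{bmatrix},\qquad
\bN^{-T}=\begin{bmatrix}G^{-1}&e_\ell e_1^TG^{-T}\\0&G^{-T}\end{bmatrix}.
\end{equation}

We call the rows and columns of a matrix $C$ its \emph{nodes}. They index the coordinates of $K(C)$, with rows corresponding to $r$ and columns to $x$. Table~\ref{tab:blocks} assigns an entrance node and an exit node to each block. Its last column is explained in Section~\ref{sec:fronts}.

\begin{table}[h]
\centering
\begin{tabular}{c|lll}
block & entrance & exit & keys\\
\hline
$\bL$ & first row & last column & $\LS$\\
$\bM$ & first column & last row & $\MN$\\
$\bP$ & first row & last row & $\LS$ or $\MN$\\
$\bN$ & first column & last column & $\MN$ for the first half, $\LS$ for the second
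\end{tabular}
\caption{The blocks of the hard problems.}\label{tab:blocks}
\end{table}

\begin{lemma}\label{lem:blocks}
Each block $C$ has full column rank, $\|C\|\leq3\ell$, and $\|C^\dagger\|\leq4$; moreover $\|\bP^\dagger\|\leq2$. The entry of $K(C)^{-1}$ indexed by the exit and the entrance of $C$ has modulus at least $1/3$.
\end{lemma}

\begin{proof}
The norm bounds follow from \eqref{eq:G}, \eqref{eq:Ninv}, and $\|\bP z\|\geq\|Gz\|$. We read off the entries from \eqref{eq:K}. For $\bL$ and $\bM$ the entry is $e_\ell^TG^{-1}e_1=1$. For $\bN$ it is minus the inner product of the first and last rows of $\bN^{-1}$, that is, $-e_\ell^TG^{-1}e_1=-1$. For $\bP$ we have $I-\bP\bP^\dagger=vv^T/\|v\|^2$ with $v^T=(e_\ell^TG^{-1},1)$. The first and last entries of $v$ equal $1$, and $\|v\|^2=3-1/\ell$.
\end{proof}

\subsection{Chains and their solutions}
A \emph{chain} $W$ is a sequence of blocks that starts with $\bP$ and in which the exit of each block and the entrance of the next are one row and one column. Thus $\bP$ and $\bM$ may be followed by $\bM$ or $\bN$, while $\bL$ and $\bN$ may be followed by $\bL$ or $\bP$.

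Let $B_W$ be the block diagonal matrix with these blocks, the first one multiplied by $\tau$. The exit of a block and the entrance of the next specify a position in this matrix. Let $A_W$ be $B_W$ with $\theta$ inserted in each such position. Let $x_W$ and $r_W$ be the solution and the residual of $\min_x\|e_1-A_Wx\|$.

\begin{lemma}\label{lem:chain}
Let $W$ be a chain of $j+1$ blocks. Then $\|A_W-B_W\|\leq\theta$, the singular values of $A_W$ lie in $[1/5,\kappa/5]$, and
\begin{equation}\label{eq:sizes}
\kappa\rho\,\|x_W\|/5\leq\|r_W\|\leq1 .
\end{equation}
The entry of $[r_W;x_W]$ at the exit of the last block has modulus at least $\frac13(\mu/16)^j$.
\end{lemma}

\begin{proof}
The inserted entries lie in distinct rows and columns, so $F=A_W-B_W$ has norm at most $\theta\leq1/40$. By Lemma~\ref{lem:blocks}, the singular values of $A_W$ are at least $1/4-\theta\geq1/5$ and at most $3\ell\tau+\theta\leq3\kappa/16+\theta\leq\kappa/5$. The same lower bound holds for the submatrix formed by the blocks after the $i$th.

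Group the coordinates of $K(A_W)$ and of $z=[r_W;x_W]$ by blocks. Let $K_i$ be the augmented matrix of the $i$th diagonal block of $B_W$, let $a_i$ and $o_i$ be the coordinate vectors of its entrance and exit, and put $\omega_i=o_i^Tz_i$. Then $K(A_W)$ is symmetric and block tridiagonal, with diagonal blocks $K_i$ and superdiagonal blocks $\theta o_ia_{i+1}^T$.

For $i\leq j$, let $s_i$ be the diagonal entry, at the entrance of block $i+1$, of the inverse of the principal submatrix of $K(A_W)$ formed by the blocks after the $i$th. The equations of these blocks give $a_{i+1}^Tz_{i+1}=-\theta s_i\omega_i$. Put $s_{j+1}=0$, $\phi_1=1$, and $\phi_i=-\theta\omega_{i-1}$ for $i>1$. The equations of block $i$ then read $K_iz_i=\phi_ia_i+\theta^2s_i\omega_io_i$, and so
\begin{equation}\label{eq:transfer}
\bigl(1-\theta^2s_i\,o_i^TK_i^{-1}o_i\bigr)\,\omega_i=\phi_i\,o_i^TK_i^{-1}a_i .
\end{equation}
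For $i\leq j$, both $s_i$ and $o_i^TK_i^{-1}o_i$ are diagonal entries of inverses of the form \eqref{eq:K}. One belongs to a row and lies in $[0,1]$. The other belongs to a column and lies in $[-25,0]$. The factor in parentheses in \eqref{eq:transfer} therefore lies in $[1,1+\mu^2]$, and it equals $1$ for $i=j+1$. Scaling $\bP$ does not change its projector, so Lemma~\ref{lem:blocks} gives $|o_i^TK_i^{-1}a_i|\geq1/3$ for all $i$. Hence
\begin{equation*}
|\omega_1|\geq\frac{1}{3(1+\mu^2)}\geq\frac14,\qquad
|\omega_{j+1}|\geq\frac13\Bigl(\frac{\mu}{15(1+\mu^2)}\Bigr)^j\geq\frac13\Bigl(\frac{\mu}{16}\Bigr)^j .
\end{equation*}

It remains to prove \eqref{eq:sizes}. Since $\omega_1$ is an entry of $r_W$, we have $1/4\leq\|r_W\|\leq\|e_1\|=1$. Let $\bar x=B_W^\dagger e_1$ and $\bar r=e_1-B_W\bar x$, so that $\|\bar x\|\leq2/\tau$ and $\|\bar r\|\leq1$. From $e_1=A_W\bar x-F\bar x+\bar r$ and $A_W^T\bar r=F^T\bar r$ we get
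\begin{equation*}
x_W=\bar x-A_W^\dagger F\bar x+(A_W^TA_W)^{-1}F^T\bar r .
\end{equation*}
Thus $\|x_W\|/5\leq2(1+\mu)/(5\tau)+\mu\leq1/(2\tau)+\mu\leq1/(4\kappa\rho)$.
\end{proof}

\subsection{Progress along a chain}\label{sec:fronts}
The \emph{level} of a column of $A_W$ is its index. The $i$th row of a block has the level of the $i$th column of that block, and the extra row of a block $\bP$ has the level of its last column. The exit of the last block is at the last level.

We cut the levels into consecutive \emph{segments} of length $\ell$. A block $\bN$ has two segments and the other blocks have one. Table~\ref{tab:blocks} lists the solvers that are \emph{keys} of each segment. In the next lemma, $\LS$ stands for $B_W^\dagger$ and $\MN$ for $(B_W^\dagger)^T$.

\begin{lemma}\label{lem:support}
Let a vector be supported on the levels up to $\lambda$, where $\lambda$ is not the last level. Let $\lambda'$ be the last level of the segment that contains level $\lambda+1$. The image of the vector under $A_W$ or $A_W^T$ is supported on the levels up to $\lambda+1$. Its image under a solver is supported on the levels up to $\lambda'$ if the solver is a key of that segment, and on the levels up to $\lambda$ otherwise.
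\end{lemma}

\begin{proof}
The row and the column of a nonzero entry of $A_W$ differ in level by at most one, which gives the first claim. The solvers are block diagonal, so for the second claim only the block that contains level $\lambda+1$ matters. For $\bP$ there is nothing to prove. For $\bL$ and $\bM$, the solver that is not a key acts as the upper triangular matrix $G^{-T}$.

For $\bN$, write the part of the vector in this block as $[y;y']$ and use \eqref{eq:Ninv}. If level $\lambda+1$ is in the first segment, then $y'=0$ and $e_\ell^Ty=0$. In this case $\LS$ returns $[G^{-T}y;0]$ and $\MN$ returns $[G^{-1}y;0]$. If level $\lambda+1$ is in the second segment, then only $\MN$ has to be checked, and the second half of its result is $G^{-T}y'$.
\end{proof}

Given a run of a method, we attach to a chain an integer $\lambda$, its \emph{front}, which starts at $1$. Each product increases $\lambda$ by one. Each round moves $\lambda$ to $\lambda'$ if the round contains a key of the segment of level $\lambda+1$, and otherwise leaves $\lambda$ unchanged. When the front arrives at the last level it stays there, and we call the chain \emph{finished}.

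By Lemma~\ref{lem:support}, a method that starts from $e_1$ and only forms linear combinations of the vectors it has received stays on the levels up to the front. The next step extends this conclusion to arbitrary methods.

\subsection{Arbitrary and randomized methods}
Given two chains $W$ and $W'$, define
\begin{gather*}
A_\circ=\operatorname{diag}(A_W,A_{W'},1/5,\kappa/5),\qquad
B_\circ=\operatorname{diag}(B_W,B_{W'},1/5,\kappa/5),\\
b_\circ=[e_1;e_1;\alpha;0].
\end{gather*}
Let $A_\circ$ be $m_\circ\times n_\circ$, and let $x_\circ$ and $r_\circ$ be the solution and the residual of this problem. By Lemma~\ref{lem:chain}, $A_\circ$ has condition number $\kappa$ and $\|B_\circ-A_\circ\|\leq\theta=\eps\|A_\circ\|$. We have $\|x_\circ\|^2=\|x_W\|^2+\|x_{W'}\|^2+25\alpha^2$, while $r_\circ$ does not depend on $\alpha$. By \eqref{eq:sizes} we can therefore choose $\alpha\geq0$ so that
\begin{equation}\label{eq:rho}
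\kappa\rho\,\|x_\circ\|/5=\|r_\circ\|\leq\sqrt2 .
\end{equation}
The problem then has the prescribed value of $\rho$. A node of $A_\circ$ is \emph{reached} if its level is at most the front of its chain, or if it belongs to one of the two scalar blocks.

Let $J=15m_\circ(T+2)$, $m=m_\circ J$, and $n=n_\circ J$. We identify $\R^m$ with $\R^{m_\circ\times J}$ and $\R^n$ with $\R^{n_\circ\times J}$, both with the Frobenius inner product, so that $A_\circ\otimes I_J$ acts as $X\mapsto A_\circ X$. Fix a unit vector $q\in\R^J$. For orthogonal $U\in\R^{m\times m}$ and $V\in\R^{n\times n}$, set
\begin{equation}\label{eq:instance}
A=U(A_\circ\otimes I_J)V^T,\qquad B=U(B_\circ\otimes I_J)V^T,\qquad b=U(b_\circ q^T).
\end{equation}
Then $x^*=V(x_\circ q^T)$ and $r^*=U(r_\circ q^T)$. The values of $\kappa$ and $\rho$ are unchanged, and the exact solvers for $B$ are $\eps$-stable. The proof of the following lemma adapts the conditioning arguments of \cite{chewi,shamir}.

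\begin{lemma}\label{lem:rotation}
Let $U$ and $V$ be independent and Haar distributed. Run a deterministic black-box method with at most $T$ solves and products on \eqref{eq:instance}, with the exact solvers for $B$. With probability at least $9/10$, its output satisfies
\begin{equation*}
\|x-x^*\|\geq\tfrac12|(x_\circ)_i|\qquad\text{and}\qquad\|r-r^*\|\geq\tfrac12|(r_\circ)_{i'}|
\end{equation*}
for every column $i$ and every row $i'$ of $A_\circ$ that is not reached at the end of the run.
\end{lemma}

\begin{proof}
We maintain a growing subspace $Z\subseteq\R^J$, initially $\{0\}$. Let $\mathcal{S}_r\subseteq\R^{m_\circ\times J}$ consist of the matrices whose $i$th row lies in $Z+\operatorname{span}(q)$ if row $i$ of $A_\circ$ is reached, and in $Z$ otherwise. Define $\mathcal{S}_x\subseteq\R^{n_\circ\times J}$ in the same way from the columns of $A_\circ$.

We keep a record that contains $Z$, the fronts, everything the method has seen, and the restrictions $U|_{\mathcal{S}_r}$ and $V|_{\mathcal{S}_x}$. We maintain the invariant that, conditionally on the record, $U$ and $V$ are independent and uniformly distributed among the orthogonal matrices with these restrictions. Conditionally on its restriction to a fixed subspace $\mathcal{S}$, a Haar matrix $U$ is a uniformly random isometry from $\mathcal{S}^\perp$ onto $(U\mathcal{S})^\perp$; see, e.g., \cite[Lemma 3]{shamir}. Conditional uniformity is therefore preserved when we disclose $U$, $U^T$, $V$, or $V^T$ on a subspace determined by the record. At the start we disclose the two restrictions. They determine $b$, because $b_\circ q^T\in\mathcal{S}_r$.

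\emph{Submitting a vector.} Suppose that the method submits $w\in\R^m$; a vector in $\R^n$ is treated in the same way. The record determines $w$ and its component $w_\perp$ orthogonal to $U\mathcal{S}_r$. If $w_\perp=0$, we do nothing. Otherwise we disclose $U^Tw_\perp$, whose direction is conditionally uniform in $\mathcal{S}_r^\perp$, and we adjoin its rows to $Z$. The enlarged $\mathcal{S}_r$ contains $U^Tw_\perp$. We then disclose $U$ and $V$ on the enlarged spaces, which restores the invariant. In both cases $U^Tw$ is now known and lies in $\mathcal{S}_r$.

\emph{Answering.} Once all vectors of a product or a round have been submitted, we advance the fronts and disclose $U$ and $V$ on the enlarged spaces. The record now determines the answers. For example, $U^Tw=yq^T+X$, where $y$ is supported on the rows reached before the advance and the rows of $X$ lie in $Z$. Hence
\begin{equation*}
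\LS(w)=V\bigl((B_\circ^\dagger y)q^T+B_\circ^\dagger X\bigr),
\end{equation*}
and the argument of $V$ lies in the enlarged $\mathcal{S}_x$ by Lemma~\ref{lem:support}. The same reasoning applies to $\MN$, $A$, and $A^T$. The invariant thus holds throughout the run. At the end we treat the outputs $x$ and $r$ as two more submitted vectors, without advancing the fronts.

\emph{The distance from $q$ to $Z$.} Let $\chi=\operatorname{dist}(q,Z)^2$, which is initially $1$. At most $m_\circ(T+2)=J/15$ rows are ever adjoined to $Z$. Up to a common scalar factor, the rows adjoined at one submission are distributed as those of a standard Gaussian element of $\mathcal{S}_r^\perp$ or $\mathcal{S}_x^\perp$. The rows of such an element are independent. Those with a reached index are orthogonal to both $Z$ and $q$. We adjoin them first, and they leave $\chi$ unchanged.

The other rows are standard Gaussian in the orthogonal complement of the old $Z$, and we adjoin them one at a time. The component of each one orthogonal to the current $Z$ has a uniformly random direction in a space of dimension at least $14J/15$. It therefore lowers $\chi$ by at most $15/(14J)$ in conditional expectation. At the end of the run $\mathbb{E}(1-\chi)\leq1/14$. By Markov's inequality, $\chi\geq1/4$ with probability at least $1-4/42>9/10$.

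If column $i$ is not reached, then row $i$ of $V^Tx\in\mathcal{S}_x$ lies in $Z$, whereas row $i$ of $V^Tx^*$ is $(x_\circ)_iq^T$. Thus $\|x-x^*\|\geq\chi^{1/2}|(x_\circ)_i|$. The bound for $r$ follows in the same way.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}
For each part we choose two chains and use the problems \eqref{eq:instance}. Lemma~\ref{lem:rotation} applies for every fixed value of the method's random numbers. By Fubini's theorem there are fixed $U$ and $V$ for which its conclusion holds with probability at least $9/10$ over these random numbers. We work on this event.

Suppose that a chain of $j+1$ blocks is not finished at the end of the run. Then its last exit is not reached. By Lemmas~\ref{lem:chain} and~\ref{lem:rotation}, the error is at least $\frac16(\mu/16)^j$, in $x$ if this exit is a column and in $r$ if it is a row. By \eqref{eq:rho}, $\|x^*\|\leq5\sqrt2/(\kappa\rho)$ and $\|r^*\|\leq\sqrt2$. In the two cases we get, respectively,
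\begin{equation}\label{eq:unfinished}
\frac{\|x-x^*\|}{\|x^*\|}\geq\frac{\kappa\rho}{50}\Bigl(\frac{\mu}{16}\Bigr)^j
\qquad\text{and}\qquad
\frac{\|r-r^*\|}{\|r^*\|}\geq\frac{1}{10}\Bigl(\frac{\mu}{16}\Bigr)^j .
\end{equation}

\emph{Part} (a). We claim that a front is at most $t\ell+1$ immediately after round $t$, where round $0$ is the start. If this holds for $t$, then the products that follow keep the front at or below $t\ell+1+p=(t+1)\ell-1$. Round $t+1$ then moves it at most to $(t+1)\ell$, which proves the claim. In particular, a chain with more than $k$ segments is not finished. We choose the chains as follows, where $i\geq1$:
\begin{equation*}
\begin{array}{c|lcc|lcc}
k & W & \text{segments} & j & W' & \text{segments} & j\\
\hline
3i-2 & (\bP\bN)^i & 3i & 2i-1 & (\bP\bN)^{i-1}\bP\bM & 3i-1 & 2i-1\\
3i-1 & (\bP\bN)^i & 3i & 2i-1 & (\bP\bN)^i\bP & 3i+1 & 2i\\
3i & (\bP\bN)^i\bL & 3i+1 & 2i & (\bP\bN)^i\bP & 3i+1 & 2i
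\end{array}
\end{equation*}
Both chains have more than $k$ segments. The last exit of $W$ is a column, and $j=\lfloor(2k+1)/3\rfloor$ for $W$. The last exit of $W'$ is a row, and $j=\lfloor(2k+2)/3\rfloor$ for $W'$. Now (a) follows from \eqref{eq:unfinished}.

\emph{Part} (b). Take $W=\bP\bM^{k-1}\bN$ and $W'=\bP\bN\bL^{k-1}$. Each has $k+1$ blocks, and its last exit is a column. There are at most $\ell-2$ products in the whole run, so no product brings a front to the end of a segment. Each segment of a finished chain is therefore completed by a round that contains one of its keys, and a round completes at most one segment of that chain.

The first round completes only the initial segment of each chain. Finishing $W$ then takes at least $k$ further calls to $\MN$, and finishing $W'$ takes at least $k$ further calls to $\LS$. Finishing both takes at least $2k+1$ solves. One chain is thus unfinished, and (b) follows from \eqref{eq:unfinished}.

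In both parts each chain has at most $k+2$ segments. Hence $m_\circ\leq2(k+2)(\ell+1)+2$ and $m=15m_\circ^2(T+2)=\mathcal{O}(k^2(p+2)^2T)$. This completes the proof of Theorem~\ref{th:lower}.

\section{Summary}\label{sec:summary}
We determined the worst-case order of accuracy that refinement can reach when it is assembled from backward stable least-squares and minimum-norm solves. Table~\ref{tab:summary} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
approach & solves per round & order in $x$ after $k$ rounds\\
\hline
Combined \cite{cd} & 3 & at most $1$\\
Best sequential black-box method & 1 & $\lceil k/2\rceil$\\
Staggered & at most 2 & $\lfloor(2k+1)/3\rfloor$\\
Best black-box method & any fixed number & $\lfloor(2k+1)/3\rfloor$
\end{tabular}
\caption{Worst-case order in $\mu=\eps\kappa(A)$ when all operations outside the solvers are exact. The second row is attained by running the solves of Algorithm~\ref{alg:staggered} one at a time.}\label{tab:summary}
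\end{table}

The consequences for the choice of a method are as follows.
\begin{itemize}
\item With backward stable solvers, $\mu\leq1/16$, and iterates held in precision $u_r\leq u^2$, the staggered approach refines $x$ to working accuracy under the same condition $\kappa^2\rho\leq u^{-1}$ as the augmented system approach, up to dimensional factors. It uses four solves per three rounds, where the combined approach uses nine.
\item Running two solves at once lowers the number of rounds for order $j$ from $2j-1$ to $\lfloor3j/2\rfloor$. The ratio is below $4/3$ and tends to $4/3$. Running more solves at once does not lower the number further.
\item To gain one order per round in the worst case, as Bj\"orck's method does, a method needs more access than the lower bound allows. Examples are the QR factors, or a solver for the augmented system.
\end{itemize}

The upper and lower bounds have the same exponents, but their bases $10\mu$ and $\mu/16$ differ, and we have not determined the best constant. The lower bound is proved in the range \eqref{eq:range}, for solvers chosen to be unfavorable. It does not rule out faster convergence on nearly compatible problems, or with a particular solver such as LSQR.

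\end{document}
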